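# How Optimal Can a Low-Rank Embedding Be? A χ² Law for Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification problems with thousands of classes are now routine, and one often wants far fewer features than classes. We determine how well a polynomial-time method can choose those features. The setting is that of the Linear Optimal Low-rank embedding (LOL) of Vogelstein et al.: $K$ Gaussian classes share a covariance, the parameters are given, and a projection is scored by its Chernoff information. For $d=o(\log K)$, an efficient algorithm retains a fraction $K^{-(2+o(1))/d}$ of the information in the best $d$-dimensional projection. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $2$ cannot be improved. For every $d=K^{o(1)}$, the best attainable fraction is $\exp(-\Theta(\log K/d+\sqrt{\log K/d}))$. If only $N$ listed pairs of classes must be separated, the threshold is sharp for every $d=N^{o(1)}$: it is the lower $N^{-1+o(1)}$ quantile of $\chi^2_d/d$. Finally, $O(\sqrt{d\log K}+\log K)$ extra dimensions recover the optimum to any desired accuracy. The same results determine the approximability of max-min fair PCA and of the furthest hyperplane problem.

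---

Supervised dimensionality reduction looks for a few linear features that keep the classes apart. Vogelstein, Tang, Zheng, Burns and Maggioni [1] proposed to judge such features by the Chernoff information that survives the projection. By this measure, they showed that adding the difference of the class means to the leading class-centered principal components improves on those components alone. They adopted this construction, LOL, on the premise that the best projection is too expensive to compute.

Under their model, that premise matters once the classes outnumber the features. With $K$ classes, $K-1$ discriminant directions lose nothing, and LOL likewise spends $K-1$ dimensions on the means. With fewer dimensions, the pairs of classes compete, and the Chernoff information is set by the pair that fares worst.

Three strategies are common in this regime. Eigenvector methods, such as Fisher's, optimize an average and can merge two classes completely. Local search on an error bound [3, 4] has no global guarantee. Semidefinite relaxation [5] gives an upper bound on the optimum, but its solution must be rounded to a projection. Standard Gaussian rounding [6, 7] guarantees only a fraction of order $K^{-4/d}$, and lossless rounding [8] adds on the order of $K$ dimensions. In the other direction, the strongest hardness result we know excludes only an approximation scheme, for $d=1$ and a prescribed list of contrasts [9].

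We give algorithms and matching hardness results. The algorithms solve a convex program and then draw a Gaussian sketch from a suitable covariance. Their loss is governed by the lower tail of a $\chi^2$ variable, and we show that the same tail limits every efficient method.

## Results

### An Illustrative Example

Take identity covariance, $d=1$, and three means $(0,-1)$, $(0,1)$, $(B,0)$ with $B$ large. Fisher's method and PCA both choose the horizontal axis. The first two classes then coincide, and the Chernoff information is $0$. The direction $(\sin\phi,\cos\phi)$ with $\tan\phi=3/B$ spaces the means evenly. It has information $\frac12\cos^2\phi$, almost all of the $\frac12$ available before projection. Thus the usual spectral choices guarantee no positive fraction of the optimum.

### Linear Gaussian Intuition

Let class $k$ have law $\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^p$, with $\Sigma\succ0$. Let $\mathcal E$ be a list of $N$ pairs of classes, and put $\delta_{jk}=\mu_j-\mu_k$. For a matrix $A$ of full row rank, define

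$$
C(A)=\frac18\min_{(j,k)\in\mathcal E}\delta_{jk}^{\top}A^{\top}(A\Sigma A^{\top})^{-1}A\,\delta_{jk},
\qquad C_d^*=\max_{\operatorname{rank}A\le d}C(A).
$$

When $\mathcal E$ contains **all pairs**, $C(A)$ is the multiclass Chernoff information of the projected data [1, 2]. An algorithm has **ratio $\rho$** if, on every input, it returns with probability at least $2/3$ a matrix $A$ of rank at most $m$ with $C(A)\ge\rho\,C_d^*$. The main case is $m=d$.

After whitening, the task is to choose an orthogonal projector. Relax it to a matrix $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X\le d$. A sketch with $m$ rows drawn from $\mathcal N(0,X/d)$ gives a contrast $z$ the squared length $z^\top Xz\cdot\chi^2_m/d$. This suggests that the worst of $N$ contrasts shrinks by about the $1/N$ quantile of $\chi^2_m/d$.

However, the rows of the sketch are not orthonormal, and orthonormalizing them penalizes the directions that $X$ weights heavily. **To obtain weights $Y$ after orthonormalization, one should sample from the covariance $Y(I-Y)^{-1}$.** Lemma 1 shows that this correction preserves the $\chi^2$ tail.

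To describe the tail, set

$$
\psi_m(y)=\tfrac12\big(m\log(m/y)-m+y\big),\qquad 0<y\le m .
$$

Let $Q_m(L)$ be the solution $y$ of $\psi_m(y)=L$. It is the quantile of $\chi_m^2$ at level $e^{-(1+o(1))L}$ as $L\to\infty$.

### Statistical Theory

Write $L_N=\log N+\log(2+\log N)+2$.

**Theorem 1.** *For any list of $N$ pairs, any $d,m\ge1$ and any $\eta\in(0,1)$, there is a randomized algorithm with ratio*

$$
(1-\eta)\min\{1,\;Q_m(L_N)/d\}.
$$

*Its running time is polynomial in the input size and $\log(1/\eta)$. In particular, the ratio is $1-\eta$ whenever*

$$
m\ \ge\ d+2\sqrt{dL_N}+\tfrac43L_N. \tag{1}
$$

In words, a few extra features replace the search for the best projection. For all pairs, $L_N$ is about $2\log K$. In low dimension this can be halved, because a point of a packing has few close neighbors.

**Theorem 2.** *For all pairs and $m=d$, there is a randomized polynomial-time algorithm with ratio $c\,(K\log K)^{-2/d}$, where $c>0$ is an absolute constant.*

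### Computational Theory

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Let $d=d(K)$ and $m=m(K)$ be positive integers, computable in time polynomial in $K$, with $d=K^{o(1)}$ and $m\le\Lambda d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio*

$$
Q_m\big((1-\varepsilon)\log K\big)/d
$$

*for all large $K$. This holds with $\Sigma=I$, both for all pairs and for lists of $N=K$ pairs.*

The reduction turns a Boolean formula into class means. A satisfying assignment gives a projection that keeps every contrast long. Without one, every projection shrinks some contrast about as much as a random sketch would.

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $d=K^{o(1)}$ for all pairs, and $d=N^{o(1)}$ for lists. The best polynomial-time ratios, up to the factor $1-\eta$, are as follows.*

| Pairs | Dimensions | Best ratio |
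|---|---|---|
| all | $m=d=o(\log K)$ | $K^{-(2+o(1))/d}$ |
| all | $m=d$ | $\exp\big(-\Theta(\log K/d+\sqrt{\log K/d})\big)$ |
| list of $N$ | $m=O(d)$ | $\min\{1,\ Q_m((1+o(1))\log N)/d\}$ |

*If $d/\log N\to\infty$, the number of extra dimensions needed for ratio $1-1/d$ is $(2+o(1))\sqrt{d\log N}$ for lists. For all pairs it lies between $(2-o(1))\sqrt{d\log K}$ and $(2\sqrt2+o(1))\sqrt{d\log K}$.*

### Extensions to Other Learning Problems

**Bayes error.** With equal priors, comparison with the closest pair and a union bound show that the projected Bayes error satisfies

$$
\tfrac2K\,\Phi\big(-\sqrt{2C(A)}\big)\le \operatorname{err}(A)\le (K-1)\,\Phi\big(-\sqrt{2C(A)}\big).
$$

Hence $-\log\operatorname{err}(A)=C(A)+O(\log K+\log(1+C(A)))$. Multiplying the means in our reduction by a large power of $K$ makes the remainder negligible. Theorem 3 therefore also holds for the objective $-\log\operatorname{err}(A)$.

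**Fair PCA.** Here one maximizes $\min_{i\le N}\operatorname{tr}(B_iP)$ over rank-$d$ projectors, given $B_i\succeq0$ [8]. For $d=N^{o(1)}$, the best ratio is again $Q_d((1+o(1))\log N)/d$. Hardness follows by taking $B_i$ of rank one. For the algorithm, write $B_i=\sum zz^\top$ and use the proof of Theorem 1 with $L_{N/\eta}$ in place of $L_N$. By Lemma 1 and Markov's inequality, the failing terms carry more than an $\eta$ fraction of $\operatorname{tr}(B_iY)$ with probability at most $1/(2N)$. Now take $\eta=1/(d\log N)$.

**Furthest hyperplanes.** The problem of [9] is to maximize $\min_{i\le N}|\langle w,z_i\rangle|$ over unit vectors $w$. The case $d=m=1$ shows that its best polynomial-time ratio is $N^{-1+o(1)}$.

## Discussion

The premise of [1] is correct in a strong sense: for fixed $d$, every efficient method loses a power of $K$ on some inputs. The obstacle is also cheap to remove. By (1), about $\log K$ additional features suffice when $d$ is small, whereas retaining every mean difference can take $K-1$.

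**Related Work.** The relaxation in Theorem 1 is that of Bian and Tao [5]. Luo et al. [6] and So, Ye and Zhang [7] analyzed Gaussian rounding to low-rank positive semidefinite matrices. Normalizing such a matrix to a projector can cost a constant factor, which Lemma 1 avoids. Tantipongpipat et al. [8] round without loss using about $\sqrt{2N}$ extra dimensions. The problem with unequal covariances is different; see Chen and Kortje [10]. For nonlinear embeddings of $n$-point metrics in $\mathbb R^d$, Matoušek and Sidiropoulos [11] proved hardness of the form $n^{\Omega(1/d)}$, without a matching exponent.

Several ideas in the proofs are borrowed. The covariance $Y(I-Y)^{-1}$ inverts the approximate formula of Dereziński et al. [12] for the mean of a sketched projector. Lemma 1 adapts the exponential moment method of McCoy and Tropp [14], using an inequality of Vitale's type [15] to treat the axis of a cone separately. Theorem 2 uses the idea of spreading constraints [17]. The encoding of Label Cover as a subspace, and the decoding in Lemma 4, follow Guruswami et al. [18] and Briët, Regev and Saket [19].

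**Next Steps.** For all pairs and $d$ at least of order $\log K$, we place the threshold between $Q_d((2+o(1))\log K)/d$ and $Q_d((1-o(1))\log K)/d$, but do not determine the constant. Our hardness result does not cover $m/d\to\infty$. All the results assume known parameters, and the cost of estimating them remains to be added.

## A Theoretical Background

### I.A The Projection Problem

Let $\mathcal Z$ be the list of vectors $\Sigma^{-1/2}\delta_{jk}$ for $(j,k)\in\mathcal E$. Let $P$ be the orthogonal projector onto the row space of $A\Sigma^{1/2}$. Then

$$
8C(A)=\min_{z\in\mathcal Z}z^\top Pz ,
$$

and every projector arises in this way. For the algorithms we may assume that $0\notin\mathcal Z$ and $m<p$, since the other cases are trivial. We write $|\cdot|$ for Euclidean norm, $\|\cdot\|$ for operator norm and $\|\cdot\|_F$ for Frobenius norm.

The algorithms are described in exact arithmetic. The matrices to be orthonormalized can be taken with condition number at most exponential in the input size and $\log(1/\eta)$, so polynomially many bits suffice.

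### I.B The Quantile Function

The function $\psi_m$ is convex and decreasing. With $x=y/m$ it equals $\frac m2(x-1-\log x)$. This gives

$$
\frac{(m-y)^2}{4m}\le\psi_m(y)\le\frac{(m-y)^2}{4y},
\qquad
e^{-1-2L/m}\le \frac{Q_m(L)}m\le e^{-2L/m}. \tag{2}
$$

Since $y\psi_m'(y)\ge-m/2$, we also have

$$
\psi_m(y')\ge\psi_m(y)-\tfrac m2\log(y'/y)\qquad(y\le y'\le m). \tag{3}
$$

### I.C Published Results Used

Throughout, $g$ and $G$ denote a vector and a matrix with independent standard Gaussian entries.

**(F1) Conic Steiner and Crofton formulas [13, 14].** A closed convex cone $\mathcal D\subset\mathbb R^p$ has intrinsic volumes $v_0,\dots,v_p\ge0$ that sum to one. If $\Pi_{\mathcal D}$ is the nearest-point map, then $|\Pi_{\mathcal D}g|^2$ is the mixture of the laws $\chi_k^2$ with weights $v_k$. If $\mathcal D$ is not a subspace, a uniform random subspace of codimension $m$ meets $\mathcal D\setminus\{0\}$ with probability $2(v_{m+1}+v_{m+3}+\cdots)$.

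**(F2) Infimal convolution [16].** For continuous, integrable $f\ge0$,

$$
\mathbb E\exp\big(\inf_h\{f(h)+\tfrac12|g-h|^2\}\big)\le \exp\big(\mathbb Ef(g)\big).
$$

**(F3) Chevet–Gordon inequality [20].** If $G$ has $d$ rows, then $\mathbb E\|GB\|\le\sqrt d\,\|B\|+\|B\|_F$.

**(F4) Nets [21].** Consider a family of sets of VC dimension at most $D$. With probability at least $0.99$, an independent sample of size $O((D/\alpha)\log(2D/\alpha))$ meets every member whose probability is at least $\alpha$.

**(F5) Label Cover [22, 23].** For each $\zeta>0$ there are $R,R'$ and a polynomial-time map from 3-CNF formulas to biregular bipartite graphs on $\mathcal V\cup\mathcal W$, with a map $\pi_e:[R]\to[R']$ on each edge. A labeling $a$ satisfies $e=(v,w)$ if $\pi_e(a(v))=a(w)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\zeta$ fraction.

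**(F6) Smooth Label Cover [18, 19].** For all $\zeta,\tau>0$ there are $R,R'$, an integer $t$ *depending only on $\zeta$*, and a polynomial-time map from 3-CNF formulas to regular graphs on a set $\mathcal V$. Each edge $e=(u,v)$ carries maps $\pi_{eu},\pi_{ev}:[R]\to[R']$ and is satisfied if $\pi_{eu}(a(u))=\pi_{ev}(a(v))$. The dichotomy of (F5) holds, and in addition:

- every fiber of every $\pi_{ev}$ has at most $t$ elements;
- for each $v$ and each $a\ne a'$, at most a $\tau$ fraction of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$;
- any set of $\beta|\mathcal V|$ vertices spans at least a $\beta^2/2$ fraction of the edges.

## B Sketch Based Projections

### II.A The Corrected Sketch

**Lemma 1.** *Let $0\prec Y\prec I$ and $\operatorname{tr}Y\le y<m<p$, and put $H=\psi_m(y)$. Let $P$ project onto the row space of $G\,Y^{1/2}(I-Y)^{-1/2}$, where $G$ is $m\times p$. Then, for every $z$,*

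$$
\mathbb P\big(z^\top Pz<z^\top Yz\big)\le2(1+\sqrt H)\,e^{-H}.
$$

*Proof.* Assume $z\ne0$. We first show that failure forces $\ker G$ to meet a fixed cone.

Let $e$ be the unit vector along $(I-Y)^{1/2}z$, and let $a$ be the unit vector along $Y^{1/2}e$. Write vectors as $u=u_0a+u'$ with $u'\perp a$. Let $Y'$ be the compression of $Y$ to $a^\perp$, so that $0\prec Y'\prec I$ there and $\operatorname{tr}Y'\le y$. Define the closed convex cone

$$
\mathcal D=\{u:\ u_0\ge0,\ \ u'^\top(Y'^{-1}-I)u'\le u_0^2\}.
$$

It is not a subspace. Its second condition is equivalent to $u'^\top Y'^{-1}u'\le|u|^2$.

Suppose $z^\top Pz<z^\top Yz$. The vector $\bar z=(I-P)z$ satisfies $\langle z,\bar z\rangle=|\bar z|^2>z^\top(I-Y)z$. Put $w=(I-Y)^{-1/2}\bar z$ and $u=Y^{1/2}w$. Then $u\neq0$, $Gu=0$, and

$$
\langle e,w\rangle^2=\frac{|\bar z|^4}{z^\top(I-Y)z}>|\bar z|^2=|w|^2-|u|^2 .
$$

So the component $w_\perp$ of $w$ orthogonal to $e$ has $|w_\perp|<|u|$. Moreover $u'=Bw_\perp$ with $B=(I-aa^\top)Y^{1/2}$, and $BB^\top=Y'$ on $a^\perp$. Hence $u'^\top Y'^{-1}u'\le|w_\perp|^2<|u|^2$, and $u$ or $-u$ lies in $\mathcal D$.

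By (F1), for any $s>1$ the failure probability is at most $2s^{-m-1}Z$, where $Z=\sum_kv_ks^k$. With $\sigma=s^2-1$, (F1) also gives

$$
Z=\mathbb E\exp\Big(\frac{1-s^{-2}}2|\Pi_{\mathcal D}g|^2\Big)
=\mathbb E\exp\sup_{u\in\mathcal D}\Big\{\langle g,u\rangle-\frac{|u|^2}2-\frac{|u|^2}{2\sigma}\Big\}. \tag{4}
$$

We bound $Z$ by conditioning on $g_0$. Define

$$
f(g')=\sup_{u\in\mathcal D}\Big\{\langle g',u'\rangle+g_0u_0-\frac{u_0^2}2-\frac{|u|^2}{2\sigma}\Big\}\ \ge0 .
$$

Since $\inf_h\{\langle h,u'\rangle+\frac12|g'-h|^2\}=\langle g',u'\rangle-\frac12|u'|^2$, the supremum in (4) is at most $\inf_h\{f(h)+\frac12|g'-h|^2\}$. By (F2),

$$
Z\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\big(\mathbb E_{g'}f-g_0^2/2\big)\,dg_0 .
$$

Let $\omega=|Y'^{1/2}g'|$, so that $\mathbb E\omega^2\le y$. On $\mathcal D$ we have $\langle g',u'\rangle\le\omega|u|$. Writing $r=|u|$,

$$
f-\frac{g_0^2}2\le\frac{\sigma\omega^2}2-\inf_{0\le u_0\le r}\Big\{\frac{(r-\sigma\omega)^2}{2\sigma}+\frac{(g_0-u_0)^2}2\Big\}.
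$$

For $g_0\le0$, the infimum is at least $g_0^2/2$. For $g_0>0$, Cauchy–Schwarz shows that it is at least $(g_0-\sigma\omega)_+^2/(2s^2)$. By Jensen's inequality, the mean of this last quantity is at least $(g_0-\sigma\sqrt y)_+^2/(2s^2)$. Integrating over $g_0$,

$$
Z\le e^{\sigma y/2}\Big(\frac12+\frac{\sigma\sqrt y}{\sqrt{2\pi}}+\frac s2\Big).
$$

Choose $s^2=m/y$. Then $s^{-m}e^{\sigma y/2}=e^{-H}$, and $\sigma\sqrt y/s=(m-y)/\sqrt m\le2\sqrt H$ by (2). The bound follows. ∎

*Proof of Theorem 1.* Maximize $\min_{z\in\mathcal Z}z^\top Xz$ over

$$
\mathcal X=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le d\}.
$$

The value of this semidefinite program is at least $8C_d^*$. It lies between $\min|z|^2/p$ and $\min|z|^2$, so relative accuracy $\eta/2$ is attainable in polynomial time. Replace the computed solution $X$ by $(1-\eta/2)X+\eta I/(4p)$. Now $X\in\mathcal X$, $0\prec X\prec I$, and $\min z^\top Xz\ge8(1-\eta)C_d^*$.

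Apply Lemma 1 with $y=Q_m(L_N)$ and $Y=\min\{1,y/d\}X$. Since $\sqrt{L_N}\le2+\log N$, the probability that some $z\in\mathcal Z$ fails is at most

$$
2N(1+\sqrt{L_N})e^{-L_N}\le3e^{-2}<\tfrac12 .
$$

Draw two sketches and keep the better one.

For the last assertion, let $m=d+k$. The elementary inequality $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$ gives $\psi_m(d)\ge k^2/(4d+4k/3)$. Under (1), this is at least $L_N$, so $Q_m(L_N)\ge d$. ∎

### II.B Spreading the Classes

Now let $\mathcal Z$ contain all pairs, and put $\Delta^2=8C_d^*$. Define the convex function

$$
F(X)=\sum_{z\in\mathcal Z}(z^\top Xz)^{-d/2}.
$$

**Lemma 2.** $\min_{\mathcal X}F\le\frac12\,(3/\Delta)^{d}\,K\log K$.

*Proof.* Evaluate $F$ at an optimal projector. The projected means lie in $\mathbb R^d$ and are at least $\Delta$ apart. Fix one of them, and let $r_i\Delta$ be the distance to its $i$th nearest neighbor. Comparing volumes of disjoint balls of radius $\Delta/2$ gives $i+1\le(2r_i+1)^d\le(3r_i)^d$. So $\sum_i r_i^{-d}\le3^d\log K$. Summing over the $K$ means counts each pair twice. ∎

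*Proof of Theorem 2.* The function $F^{-2/d}$ is a concave power mean, up to normalization. Its value at $I/p$ is within a factor $p$ of its maximum on $\mathcal X$. So the ellipsoid method finds $X\in\mathcal X$ with $F(X)\le(3/\Delta)^dK\log K$ in polynomial time.

Let $W=GX^{1/2}$, with $G$ of size $d\times p$, and let $P$ project onto the row space of $W$. Each $|Wz|^2$ has the law of $z^\top Xz\cdot\chi_d^2$, and $\mathbb P(\chi_d^2\le u)\le(eu/d)^{d/2}$ for all $u>0$. For $s=d\Delta^2(K\log K)^{-2/d}/(144e)$, it follows that

$$
\mathbb P\big(\min_z|Wz|^2\le s\big)\le(es/d)^{d/2}F(X)\le4^{-d}\le\tfrac14 .
$$

By (F3) and Markov's inequality, $\|W\|\le8\sqrt d$ with probability at least $3/4$. Since $P\succeq W^\top W/\|W\|^2$, with probability at least $1/2$ we have $\min z^\top Pz\ge s/(64d)$. Two trials give the theorem with $c=1/(9216e)$. ∎

## C Theoretical Limits of Efficient Projections

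### III.A Encoding a Formula as a Subspace

A *system* consists of a set $\mathcal V$ of $n$ vertices, an alphabet $[R]$, and a subspace $\mathcal S\subset\mathbb R^{\mathcal V\times[R]}$ given by integer linear equations. It is *labeled* if, for some $a:\mathcal V\to[R]$, the indicator of $\{(v,a(v)):v\in\mathcal V\}$ lies in $\mathcal S$.

A family of $m\times d$ matrices $U_{v,a}$ is *consistent* if each matrix entry, viewed as a function of $(v,a)$, lies in $\mathcal S$. Write $U_v=[U_{v,1}|\cdots|U_{v,R}]$. Let $\Pi_v$ project onto the row space of $U_v$, and let $\Pi_{v,a}$ be its $a$th diagonal $d\times d$ block.

We use two encodings. The first is insensitive to scale, and serves when the target ratio is very small. The second gives exact constants otherwise.

**Lemma 3.** *For each $\Lambda\ge1$ there are a constant $R$ and a polynomial-time map from formulas to systems with the following properties. Satisfiable formulas give labeled systems. For an unsatisfiable formula and any consistent family with $m\le\Lambda d$, at least half of the vertices satisfy*

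$$
d-\operatorname{tr}\Pi_{v,a}\ge d/(2R)\quad\text{for all }a. \tag{5}
$$

*Proof.* Use (F5) with $\zeta=1/(5\Lambda)$. Define $\mathcal S$ by requiring, for each $w\in\mathcal W$ and $b\in[R']$, that $\sum_{a\in\pi_e^{-1}(b)}f(v,a)$ be the same for all edges $e=(v,w)$ at $w$. The indicator of a perfect labeling satisfies these equations.

For a consistent family, let $U_{w,b}$ be the corresponding common sum, and define $U_w$ and $\Pi_{w,b}$ as above. For $e=(v,w)$ we have $U_w=U_vS_e$. Here $S_e$ has an identity block in each position $(a,\pi_e(a))$ and zeros elsewhere, so $\|S_e\|^2\le R$.

Let $E_a$ be the matrix with $d$ rows that selects block $a$. Suppose (5) fails at $(v,a)$, that is, $\|E_a-E_a\Pi_v\|_F^2<d/(2R)$. We have $E_aS_e=E_{\pi_e(a)}$, and the rows of $E_a\Pi_vS_e$ lie in the row space of $U_w$. Therefore, on every edge $e=(v,w)$ at $v$,

$$
d-\operatorname{tr}\Pi_{w,\pi_e(a)}\le\|(E_a-E_a\Pi_v)S_e\|_F^2<d/2 .
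$$

Since $\sum_b\operatorname{tr}\Pi_{w,b}\le m$, at most $2\Lambda$ labels $b$ have $\operatorname{tr}\Pi_{w,b}>d/2$. Give $w$ a uniform random label among these, if there are any. Give each vertex $v$ that violates (5) a violating label. If more than half of the vertices violate (5), the expected fraction of satisfied edges exceeds $1/(4\Lambda)>\zeta$, a contradiction. ∎

Call $v$ *$\beta$-peaked* if $\|U_v\|_F^2\le2m$ and $\max_a\|U_{v,a}\|_F^2>\beta m$.

**Lemma 4.** *For each $\beta\in(0,1/2)$ there are a constant $R$ and a polynomial-time map from formulas to systems with the following properties. Satisfiable formulas give labeled systems. For an unsatisfiable formula, every consistent family has at most $\beta n$ vertices that are $\beta$-peaked.*

*Proof.* Use (F6) with $\zeta=\beta^4/300$. This fixes $t$. Then choose $\tau$ with $\tau(32t^2/\beta)^2\le\beta^2/4$. Define $\mathcal S$ by the equations

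$$
\sum_{a\in\pi_{eu}^{-1}(b)}f(u,a)=\sum_{a\in\pi_{ev}^{-1}(b)}f(v,a)\qquad(e=(u,v),\ b\in[R']).
$$

Again, the indicator of a perfect labeling lies in $\mathcal S$.

Put $h=\sqrt{\beta m}$. For a peaked vertex $v$, define

$$
J_v=\{a:\|U_{v,a}\|_F\ge h/2\},\qquad J_v'=\{a:\|U_{v,a}\|_F\ge h/(4t)\}.
$$

Then $1\le|J_v|\le8/\beta$ and $|J'_v|\le32t^2/\beta$.

Suppose more than $\beta n$ vertices are peaked. They span at least a $\beta^2/2$ fraction of the edges. Discard an edge if $\pi_{ev}$ is not injective on $J_v'$ at one of its ends $v$. By regularity and the choice of $\tau$, at least a $\beta^2/4$ fraction remains.

On a remaining edge $(u,v)$, choose $a$ with $\|U_{u,a}\|_F>h$, and let $b=\pi_{eu}(a)$. The other members of this fiber lie outside $J_u'$, so the fiber sum has norm at least $3h/4$. The fiber of $b$ at $v$ has the same sum, and it contains at most one member of $J_v'$. It must therefore contain a member of $J_v$.

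Label each peaked $v$ uniformly from $J_v$. The expected fraction of satisfied edges is at least $(\beta^2/4)(\beta/8)^2>\zeta$, a contradiction. ∎

### III.B Long Contrasts with Short Images

Let $\gamma$ be the standard Gaussian measure on vectors $\xi=(\xi_1,\dots,\xi_R)$ with $\xi_a\in\mathbb R^d$. Put

$$
\Omega_b=\{\xi:\ |\xi_a|^2\ge b\text{ for all }a\}.
$$

**Lemma 5.** *Let $U=[U_1|\cdots|U_R]$ have $m$ rows and $\|U\|_F^2\le m$. Let $\Pi$ project onto its row space, with diagonal blocks $\Pi_a$. Let $0<y<m$ and $H=\psi_m(y)$. Suppose that $b>0$ satisfies one of the following:*

1. *$b\le(d-\operatorname{tr}\Pi_a)/(e(240R)^2)$ for all $a$;*
2. *$b\le d-(m/y-1)\|U_a\|_F^2-\sqrt{480Rd}$ for all $a$;*
3. *$b\le d-\sqrt{480Rd}$ and $\|U\|_F^2\le y$.*

*Then*

$$
\gamma\{\xi\in\Omega_b:\ |U\xi|^2\le y\}\ \ge\ \tfrac1{120}\,e^{-H-22\sqrt H}.
$$

*Proof.* Let $s_1,\dots,s_m$ be the eigenvalues of $UU^\top$. If $\sum s_i\le y$, put $\lambda=0$. Otherwise choose $\lambda>0$ with $\sum s_i/(1+\lambda s_i)=y$. By concavity this sum is at most $m/(1+\lambda)$, so $\lambda\le m/y-1$ in both cases.

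Let $\nu=\mathcal N(0,\Gamma)$ with $\Gamma=(I+\lambda U^\top U)^{-1}$, and let $T=|U\xi|^2-\mathbb E_\nu|U\xi|^2$. We have $\mathbb E_\nu|U\xi|^2\le y$, with equality if $\lambda>0$. Thus $\log(d\nu/d\gamma)=D-\lambda T/2$, where

$$
D=\tfrac12\sum_i\log(1+\lambda s_i)-\tfrac12\lambda y\le\tfrac m2\log(1+\lambda)-\tfrac12\lambda y\le H .
$$

We estimate three events under $\nu$.

*The image is short.* The variable $T$ has the form $\sum c_i(g_i^2-1)$, so $\mathbb ET^4\le15(\mathbb ET^2)^2$. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2/15)^{1/2}$. Since $\mathbb ET_-=\frac12\mathbb E|T|$, Cauchy–Schwarz gives $\nu(T\le0)\ge1/60$.

*The likelihood ratio is controlled.* Put $k_i=\lambda s_i/(1+\lambda s_i)$. Then $D=\frac12\sum(-\log(1-k_i)-k_i)\ge\frac14\sum k_i^2$. So $\operatorname{Var}(\lambda T)=2\sum k_i^2\le8H$, and Chebyshev's inequality gives $\nu(\lambda|T|>44\sqrt H)\le1/240$.

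*The blocks are long.* Under $\nu$, the block $\xi_a$ has covariance $\Gamma_a\preceq I$. Also $\Gamma\succeq I-\Pi$ and $\Gamma\succeq I-\lambda U^\top U$.

In case 1, $\operatorname{tr}\Gamma_a\ge d-\operatorname{tr}\Pi_a$. Markov's inequality gives

$$
\nu(|\xi_a|^2<b)\le e^{1/2}\,\mathbb E e^{-|\xi_a|^2/(2b)}\le e^{1/2}(1+\operatorname{tr}\Gamma_a/b)^{-1/2}\le\frac1{240R}.
$$

In cases 2 and 3, $\operatorname{tr}\Gamma_a\ge d-\lambda\|U_a\|_F^2\ge b+\sqrt{480Rd}$, while $\operatorname{Var}|\xi_a|^2\le2d$. Chebyshev's inequality gives the same bound. In every case, $\nu(\Omega_b^c)\le1/240$.

Hence, with $\nu$-probability at least $1/120$, we have $\xi\in\Omega_b$, $|U\xi|^2\le y$ and $d\gamma/d\nu\ge e^{-H-22\sqrt H}$. ∎

So a map that does not single out a block shrinks some vector of $\Omega_b$ about as often as the $\chi^2_m$ tail predicts.

### III.C Proof of Theorem 3

**Constants.** Let $R_1$ be the alphabet size in Lemma 3, and put $\theta=1/(2eR_1(240R_1)^2)$. Choose $x_0\in(0,\theta/2)$ so small that

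$$
\log(2/\theta)\le\tfrac\varepsilon4\big(\log(1/x_0)-1\big). \tag{6}
$$

Put $\beta_1=\varepsilon/32$ and $\beta=\beta_1x_0/(2\Lambda)$.

Given a formula, let $n_0$ be the largest of its size and the sizes of its systems from Lemmas 3 and 4. Set

$$
K=n_0^{\lceil8/\varepsilon\rceil},\quad L=\log K,\quad H=(1-\varepsilon/2)L,\quad y=Q_m(H),\quad x=y/m .
$$

We may assume that $K$ is large. There are two cases.

- **Case I, $x\le x_0$.** Use the system of Lemma 3, with $b=\theta d$ and $\kappa=2$.
- **Case II, $x>x_0$.** Use the system of Lemma 4, with $b=d(1-\beta_1(1-x))$ and $\kappa=1+2\beta(1-x)$.

**The instance.** Draw $M=\lfloor K/(2n)\rfloor$ independent samples from $\gamma$, and keep those in $\Omega_b$. Since $b\le d$ and $R$ is constant, $\gamma(\Omega_b)$ is bounded below. So some sample is kept with probability $1-o(1)$.

For each kept $\xi$ and each $v\in\mathcal V$, take the vector of $\mathbb R^{nRd}$ that equals $\xi$ at $v$ and vanishes elsewhere. Let $z_{v,\xi}$ be its orthogonal projection onto $\mathcal S\otimes\mathbb R^d$. List these vectors, with repetitions if needed, as $z_1,\dots,z_{\lfloor K/2\rfloor}$.

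Let $B$ be the least integer with $(B-1)\sqrt{b/n}\ge2\max|z_i|$. The class means are

$$
iBz_1\quad\text{and}\quad iBz_1+z_i\qquad(1\le i\le\lfloor K/2\rfloor),
$$

together with $0$ if $K$ is odd. Take $\Sigma=I$. Let $\mathcal E$ be either all pairs, or any $K$ pairs that include the $\lfloor K/2\rfloor$ displayed ones.

**Satisfiable formulas.** Let $f\in\mathcal S$ be the indicator of a labeling $a(\cdot)$. The matrix $W=n^{-1/2}f^\top\otimes I_d$ has orthonormal rows in $\mathcal S\otimes\mathbb R^d$. Hence

$$
|Wz_{v,\xi}|^2=|\xi_{a(v)}|^2/n\ge b/n .
$$

Every other pair of means has projected distance at least $B\sqrt{b/n}-2\max|z_i|\ge\sqrt{b/n}$. Therefore

$$
8nC_d^*\ge b. \tag{7}
$$

**Unsatisfiable formulas.** Consider the sets $\{\xi\in\Omega_b:\xi^\top S\xi\le1\}$ for symmetric $S$. They form a family of VC dimension at most $(Rd)^2+1=K^{o(1)}$. Put

$$
\alpha=\tfrac1{120}e^{-H-22\sqrt H}=K^{-1+\varepsilon/2-o(1)}.
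$$

Since $M\ge K^{1-\varepsilon/8}/4$, (F4) shows that with probability at least $0.99$ the sample meets every such set of measure at least $\alpha$. Assume that it does.

Write an arbitrary projector of rank at most $m$ as $W^\top W$, where $W$ has $m$ rows, each of norm at most one. Project these rows onto $\mathcal S\otimes\mathbb R^d$ and multiply by $\sqrt n$. The blocks of the result form a consistent family with

$$
\frac1n\sum_v\|U_v\|_F^2\le m,\qquad n\,|Wz_{v,\xi}|^2=|U_v\xi|^2 .
$$

We claim that Lemma 5 applies to $U_v/\sqrt\kappa$ for some $v$.

In Case I, at least half of the vertices satisfy (5), so one of them has $\|U_v\|_F^2\le2m$. Condition 1 holds there by the choice of $\theta$.

In Case II, (2) gives $d(1-x)^2\ge4x_0H/\Lambda\to\infty$. So for large $K$,

$$
\sqrt{480Rd}\le\tfrac12\beta_1(1-x)d,\qquad (1/x-1)\beta m\le\tfrac12\beta_1(1-x)d . \tag{8}
$$

If some vertex has $\|U_v\|_F^2\le y$, then condition 3 holds there. Otherwise let $\beta'\le\beta$ be the fraction of peaked vertices. The average of $\|U_v\|_F^2$ over the remaining vertices is at most

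$$
\frac{m-\beta'y}{1-\beta'}\le\kappa m\le2m .
$$

Choose one of them with $\|U_v\|_F^2\le\kappa m$. It is not peaked, so $\|U_{v,a}\|_F^2\le\beta m$ for all $a$. Condition 2 now follows from (8). This proves the claim.

By Lemma 5, some kept sample has $|U_v\xi|^2\le\kappa y$. Therefore

$$
8nC(A)\le\kappa y\quad\text{for every }A\text{ of rank at most }m. \tag{9}
$$

**The gap.** Put $y'=\kappa yd/b$. We show that $y'<m$ and $\psi_m(y')\ge(1-\varepsilon/4)H$.

In Case I, $y'=2y/\theta<m$ and $H\ge\frac m2(\log(1/x_0)-1)$. The assertion follows from (3) and (6).

In Case II, $y'\le y(1+4\beta_1(1-x))<m$. Convexity, the identity $\psi_m'(y)=-(1-x)/(2x)$, and (2) give

$$
\psi_m(y')\ge H-2\beta_1m(1-x)^2\ge(1-8\beta_1)H=(1-\varepsilon/4)H .
$$

In both cases it follows that $y'\le Q_m((1-3\varepsilon/4)L)$.

Now run the supposed algorithm and evaluate its output $A$. By (7) and (9), the quantity $8ndC(A)/b$ is

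- at least $Q_m((1-\varepsilon)L)$, with probability at least $2/3-o(1)$, if the formula is satisfiable;
- at most $Q_m((1-3\varepsilon/4)L)$, with probability at least $0.99$, if it is not.

By (3), these thresholds differ by a factor of at least $e^{\varepsilon L/(2m)}\ge1+1/K$. By (2), both are at least $K^{-2}/e$. So the gap survives if the samples and parameters are rounded to a sufficiently small inverse polynomial precision, which makes the instance rational. Repeating the test decides satisfiability in BPP. ∎

### III.D Proof of Corollary 4

For the first row, Theorem 2 gives $c(K\log K)^{-2/d}$, which is $K^{-(2+o(1))/d}$ when $d=o(\log K)$. Theorem 3 and (2) exclude $K^{-2(1-\varepsilon)/d}$ for every fixed $\varepsilon>0$.

For the second row, (2) gives $\log(d/Q_d(L))=\Theta(L/d+\sqrt{L/d})$. Apply Theorem 1 with $N=\binom K2$, and Theorem 3. The third row follows from the same two theorems, using lists with $N=K$ for the lower bound.

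For the last assertion, the upper bounds are (1). When $L=o(m)$, (2) gives $Q_m(L)=m-(2+o(1))\sqrt{mL}$. Suppose that $d\le m\le d+(2-\varepsilon')\sqrt{d\log K}$ for a fixed $\varepsilon'>0$. Then $Q_m((1-\varepsilon)\log K)\le d-1$ for small $\varepsilon$ and large $K$, so Theorem 3 excludes the ratio $1-1/d$. ∎
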